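# Exact Inference over Clusterings without Storing the Trellis

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function over all clusterings of $N$ elements can be computed on a cluster trellis in $O(3^N)$ time, and by inclusion–exclusion in $2^N\mathrm{poly}(N)$ time. For general cluster energies, both methods store about $2^N$ numbers. The known way to divide this memory by $2^k$ multiplies the time by $(3/2)^k$. We reduce that factor to $2^{O(k^2/N)}$, up to polynomial factors. Our algorithm is deterministic and allows arbitrary energies. It assumes that energies can be read on demand and that arithmetic, including subtraction, is exact. In particular, memory $2^{N-\sqrt{N\log N}}$ suffices for time $2^N\mathrm{poly}(N)$, and memory $(2-\varepsilon)^N$ suffices for time $(2+O(\varepsilon^2))^N$. For $k$ up to a small constant fraction of $N$, the algorithm writes the partition function as a sum of terms, each depending on one sparse trellis. We prove that the order $k^2/N$ is optimal for sums of this kind.

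## 1 Introduction

A distribution over clusterings describes which groupings of a dataset are plausible and how strongly the data support each one. Exact marginals and exact samples both rest on its normalizing constant, the partition function. Greenberg et al. [1, Theorem 1] compute it in $O(3^N)$ time with the *cluster trellis*, which stores a value for every subset of the data.

The running time has been studied closely. Fast subset convolution gives $O(N^22^N)$ arithmetic operations [2, 3], and a recent algorithm of Zhao gives $O(N^{1+\varepsilon}2^N)$ [4]. There are $2^N-1$ energies to read, so at most a polynomial factor remains to be gained in time.

Memory has no such obstacle. In correlation clustering, for example, each energy can be recomputed from $O(N^2)$ pairwise weights. Yet for general energies, the best published tradeoff that we know of is time $3^k2^{N-k}$ with memory $2^{N-k}$, due to Björklund, Husfeldt, Kaski and Koivisto [5]. There, every halving of the memory costs a factor $3/2$ in time.

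We show that the first $\sqrt{N\log N}$ halvings together cost only a polynomial factor, and that in general the exponent of the cost is at most quadratic in the number of halvings. Table 1 compares the bounds. The notation $O^*$ hides factors polynomial in $N$, and logarithms are to base 2.

| Method | Time | Working memory |
|---|---|---|
| Cluster trellis [1] | $O(3^N)$ | $O(2^N)$ |
| Subset convolution [4] | $O(N^{1+\varepsilon}2^N)$ | $O^*(2^N)$ |
| Split transform [5] | $O^*(2^N(3/2)^k)$ | $O^*(2^{N-k})$ |
| **Theorem 1** | $O^*(2^{N+O(k^2/N)})$ | $O^*(2^{N-k})$ |
| **Corollary 1** | $O^*(2^N(3/2)^k\,2^{-\Omega(\min\{k,N-k\})})$ | $O^*(2^{N-k})$ |
| **Corollary 2** | $O(N^{1+\varepsilon}2^N)$ | $O(2^{N-N^{\delta}})$, $\delta=\delta(\varepsilon)>0$ |

*Table 1: Exact computation of the partition function, with energies read on demand. The two rows involving $\varepsilon$ count arithmetic operations and stored scalars.*

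The difficulty comes from clusters of size close to $N/2$, which are too numerous to reread often. In a suitable inclusion–exclusion formula, the hard terms use such a cluster only through sets that are slightly larger than it. We cut the dataset into groups, so that the cluster and the larger set nearly agree on most groups. An interpolation identity then lets us work on one group at a time and discard every pair that differs much on that group, without changing the answer.

Section 2 fixes the model and Section 3 gives the algorithm. Section 4 proves the matching lower bound for sums over sparse trellises. All proofs are in the Appendix.

## 2 Energy-Based Clustering with Limited Memory

**Definition 1 (Partition function).** Let $D$ be a set of $N$ elements. A *cluster* is a nonempty subset of $D$, and a *clustering* is a partition of $D$ into clusters. Given an energy $E(C)$ for each cluster, put
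$$Z(D)=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}E(C),$$
where $\mathcal C$ ranges over the clusterings of $D$. We set $Z(\emptyset)=1$ and $E(\emptyset)=0$.

In applications the energies are nonnegative reals. We allow them to lie in any commutative $\mathbb Q$-algebra $R$, because our corollaries use polynomial rings.

**Definition 2 (Cost model).** An algorithm obtains $E(C)$ by a query, which it may repeat. *Time* counts queries, operations in $R$ (including multiplication by rational constants), and operations on $O(N)$-bit words. *Memory* counts the ring elements and words in writable storage. A read-only table of energies, if there is one, is not counted.

The tradeoff of [5] can be put in the following form.

**Fact 1 (after [5]).** *Let $U\subseteq D$ have size $u$ and let $M=D\setminus U$. For $X\subseteq U$ and $B\subseteq M$, put*
$$E_X(B)=\sum_{W\subseteq X}t^{|W|}E(B\cup W)\ \in R[t]/(t^{u+1}).$$
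*Let $Z_X(M)$ be the partition function of $M$ with the energies $E_X(B)$, $B\ne\emptyset$. Then*
$$Z(D)=\sum_{X\subseteq U}(-1)^{u-|X|}\,[t^u]\ \exp(E_X(\emptyset))\,Z_X(M).$$

Here $[t^u]$ extracts a coefficient. A query to $E_X$ costs $2^{|X|}$ queries to $E$, and $\sum_X2^{|X|}=3^u$. This rereading is the source of the factor $(3/2)^u$.

## 3 Inference without the Full Trellis

### 3.1 Singling Out a Largest Cluster

For $X\subseteq D$ write $\bar X=D\setminus X$. For $1\le a,b\le N$ define
$$e_b(X)=\sum_{B\subseteq X,\ |B|=b}E(B),$$
$$\Phi_a(s_1,\dots,s_a)=[t^{N-a}]\ \exp\Big(\sum_{b<a}s_bt^b\Big)\sum_{m\ge0}\frac{(s_at^a)^m}{(m+1)!},$$
$$\tau_a(X)=(-1)^{N-a-|X|}\ e_a(\bar X)\ \Phi_a\big(e_1(X),\dots,e_a(X)\big).\tag{1}$$
The polynomial $\Phi_a$ can be evaluated in $\mathrm{poly}(N)$ operations using truncated power series. The index $a$ stands for the size of a largest cluster.

**Fact 2.** $Z(D)=\sum_{a=1}^N\sum_{X\subseteq D}\tau_a(X)$.

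Call a size *large* if it exceeds $N/3$. Since $\tau_a(X)=0$ when $|X|>N-a$, every nonzero term belongs to exactly one of two classes.

- The pair $(a,X)$ is **low** if $a$ is large and $|X|\le a$.
- The pair $(a,X)$ is **middle** if $a$ is not large, or if $a$ is large and $a<|X|\le N-a$.

Every middle pair has $a<N/2$. In Sections 3.2 and 3.3, $k$ is an integer with $1\le k\le N/100$.

### 3.2 Summing the Low Terms

A low term pairs a largest cluster $A$ with a disjoint set $X$ that is no bigger than $A$. We guess $k$ elements of $A$ and delete them from the dataset. If $|A|=N/2-d$, the number of guesses exceeds $2^k$ by a factor of about $2^{O(kd/N)}$. In return, sets of size at most $|A|$ form only a $2^{-\Omega(d^2/N)}$ fraction of the trellis. The product of these two factors is $2^{O(k^2/N)}$ for every $d$.

**Fact 3.** *The sum of $\tau_a(X)$ over the low pairs can be computed in time $O^*(2^{N+O(k^2/N)})$ and memory $O^*(2^{N-k})$. It is obtained by adding the results of separate jobs, each of which reads a fixed set of at most $2^{N-k+1}$ energies.*

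### 3.3 Summing the Middle Terms

Middle terms involve sets $X$ of size near $N/2$. Such sets are not rare, so nothing offsets the cost of guessing. We instead process the sets $X$ in batches and limit the clusters that each batch must read.

Put $v=8k$ and $r=\lfloor N/v\rfloor$. Fix disjoint *groups* $G_1,\dots,G_r\subseteq D$ of size $v$, and let $G_0$ hold the remaining elements. For $b<N/2$ put $d_b=N/2-b$ and
$$j_b=\begin{cases}\lfloor 4d_b/r\rfloor&\text{if $b$ is large,}\\ v&\text{otherwise.}\end{cases}$$
We deform $e_b$ with a variable $z$:
$$e_b(Y;z)=\sum_{B\subseteq Y,\ |B|=b}E(B)\prod_{\substack{1\le g\le r\\ |(Y\setminus B)\cap G_g|>j_b}}\Big(1-\frac zg\Big).\tag{2}$$
Let $\tau_a(X;z)$ be (1) with every $e_b(\cdot)$ replaced by $e_b(\cdot\,;z)$.

At $z=0$ we recover $\tau_a(X)$. At $z=i\in\{1,\dots,r\}$, a cluster $B$ contributes to (2) only if it differs from $Y$ in at most $j_b$ elements of $G_i$. These cheaper values determine the one we want.

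**Fact 4.** *For every middle pair $(a,X)$,*
$$\tau_a(X)=\sum_{i=1}^r(-1)^{i-1}\binom ri\,\tau_a(X;i).$$

For $Q\subseteq G_i$, let $\mathrm{Ball}(Q,s)$ be the family of subsets of $G_i$ within Hamming distance $s$ of $Q$. Let $\beta=|\mathrm{Ball}(Q,2k)|$, which does not depend on $Q$.

**Fact 5.** *Let $b<N/2$, $1\le i\le r$ and $Q\subseteq G_i$. The values $e_b(Y;i)$, for all $Y$ with $Y\cap G_i\in\mathrm{Ball}(Q,2k)$, can be tabulated in time $O^*(\beta\,2^{N-v+O(k^2/N)})$ and memory $O^*(2^{N-k})$. The computation reads a fixed set of at most $2^{N-k+O(k^2/N)}$ energies.*

### 3.4 Computing the Partition Function

We cover the subsets of each $G_i$ by $O^*(2^v/\beta)$ balls of radius $2k$. Each subset is assigned to the first center whose ball contains it.

**Algorithm 1** SplitPartitionFunction$(D,E,k)$, for $1\le k\le N/100$

1. Set $Z$ to the sum of the low terms (Fact 3).
2. For each $a<N/2$, each $i\in\{1,\dots,r\}$, and each center $Q$ of the cover for $G_i$:
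   1. Tabulate $e_1(\cdot\,;i),\dots,e_a(\cdot\,;i)$ with center $Q$ (Fact 5).
   2. Tabulate $e_a(\cdot\,;i)$ with center $G_i\setminus Q$ (Fact 5).
   3. For each $X$ such that $(a,X)$ is middle and $X\cap G_i$ is assigned to $Q$, add $(-1)^{i-1}\binom ri\tau_a(X;i)$ to $Z$.
   4. Discard the tables.
3. Return $Z$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every integer $0\le k\le N$ and arbitrary energies in a commutative $\mathbb Q$-algebra, $Z(D)$ can be computed exactly and deterministically, in the model of Definition 2, in*
$$\text{time }\ O^*\big(2^{N+Kk^2/N}\big)\qquad\text{and memory }\ O^*\big(2^{N-k}\big).$$

Taking $k$ to be any constant multiple of $\sqrt{N\log N}$ gives time $O^*(2^N)$. Taking $k=\Theta(\varepsilon N)$, for fixed $0<\varepsilon<1$, gives memory $O((2-\varepsilon)^N)$ and time $(2+O(\varepsilon^2))^N$.

Theorem 1 improves on the factor $(3/2)^k$ when $k/N$ is small. Combined with Fact 1, it gives an exponential improvement for every fixed ratio $k/N$ strictly between 0 and 1.

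**Corollary 1.** *There is a constant $c>0$ such that, in the setting of Theorem 1, memory $O^*(2^{N-k})$ suffices for time $O^*\big(2^N(3/2)^k\,2^{-c\min\{k,N-k\}}\big)$.*

We can also save memory while keeping the polynomial factor of the fastest known algorithm. The subset convolution of $f$ and $g$ is the function $S\mapsto\sum_{W\subseteq S}f(W)g(S\setminus W)$. Zhao's theorem [4] states that, over every field and for every $\varepsilon>0$, it can be computed on $n$ elements with $O_\varepsilon(n^{1+\varepsilon}2^n)$ arithmetic operations.

**Corollary 2.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, over a field of characteristic zero, $Z(D)$ can be computed with $O(N^{1+\varepsilon}2^N)$ arithmetic operations and queries, while storing $O(2^{N-N^\delta})$ field elements.*

### 3.5 Marginals, Samples and Maximal Clusterings

**Corollary 3.** *For nonnegative real energies with $Z(D)>0$, the bounds of Theorem 1 also hold for computing the marginal of a given cluster, for computing all pairwise marginals, and, given exact biased coins, for drawing an exact sample. If clusters have integer scores in $[-L,L]$, where $L\ge1$, a clustering of maximum total score can be found within the same bounds multiplied by $L^{O(1)}$.*

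## 4 Sums over Sparse Trellises

A *sparse trellis* [1] keeps only some of the vertices of the full trellis. We identify it with its family of clusters and impose no closure condition. Each job of Algorithm 1 reads one sparse trellis, communicates with no other job, and returns one number. We now ask how much the sparse trellises of any such scheme must overlap.

**Definition 3 (Split).** A *split* is an identity $Z(D)=\sum_jF_j$, valid for all nonnegative real energies, in which $F_j$ is an arbitrary real function of the energies of a fixed sparse trellis $\mathcal V_j$. Its *width* is $\max_j|\mathcal V_j|$ and its *size* is $\sum_j|\mathcal V_j|$.

The size counts only the energies that are read. Computation within a job is free.

**Theorem 2.**

*(a) There is a constant $c>0$ such that, for all sufficiently large $N$ and all integers $0\le k\le cN$, there is a split of width at most $2^{N-k}$ and size $O^*(2^{N+O(k^2/N)})$. All its terms can be evaluated within this total time.*

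*(b) For $N\ge4$ and $0\le k\le N$, every split of width at most $2^{N-k}$ has size at least*
$$\frac{2^{\,N+k^2/(8N)}}{3(N+1)}.$$

For $k\le cN$, the least size is therefore $2^{N+\Theta(k^2/N)}$, up to polynomial factors. In particular, a split of size $O^*(2^N)$ can have width $2^{N-k}$ exactly when $k=O(\sqrt{N\log N})$. Part (b) concerns splits only. It is not a lower bound for all algorithms with limited memory.

## 5 Related Work

Kohonen and Corander [6] applied subset convolution to clustering posteriors, building on the set partitioning algorithms of [2, 3]. The closest predecessor of Theorem 1 is the split transform of [5]. It was introduced for the Tutte polynomial but applies to arbitrary set functions. Smaller memory at time $O^*(2^N)$ was known for structured inputs, such as set families with few members and the chromatic polynomial [7]. We assume no such structure.

Several ingredients come from earlier work. Fact 2 is a variant of the usual inclusion–exclusion formula [3]. The low terms use trimmed transforms [8] and the disjoint-sum identity of [9]. The guesses form a set-inclusion family, as in [10]. Treating the sparse outer layers of the cube separately from the central ones is familiar from matrix rigidity [11]. A quadratic law in a different resource appears in Ye's depth–size tradeoff for Kronecker products [12].

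The size of a split corresponds to the replication rate of Afrati et al. [13]. Covering codes and isoperimetry have been used to bound that rate for Hamming-distance joins [14, 15]. The degree count in Fact 4 is the one used to multiply polynomial secret shares [16]. To our knowledge, the deformation (2), its use to localize inclusion–exclusion, and the resulting tradeoff are new.

## 6 Conclusion

With energies read on demand and exact arithmetic, the partition function over clusterings can be computed in memory $O^*(2^{N-k})$ and time $O^*(2^{N+O(k^2/N)})$. No sum over sparse trellises of width $2^{N-k}$ improves the order $k^2/N$.

The results are asymptotic. Our estimates give a large constant $K$, which we have not optimized. The method uses cancellation, so it does not find the maximal clustering for unrestricted real scores. We leave open whether an algorithm that is not a split can reach time $O^*(2^N)$ with memory $(2-\varepsilon)^N$.

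## A Notation

| Symbol | Description |
|---|---|
| $D$, $N$ | the dataset and its size |
| $E(C)$, $Z(D)$ | cluster energy and partition function |
| $k$ | number of halvings of the memory |
| $a$ | size of a largest cluster |
| $d_b$ | $N/2-b$ |
| $e_b(X)$, $e_b(X;z)$ | total energy of the $b$-subsets of $X$, and its deformation (2) |
| $G_1,\dots,G_r$ | groups of size $v=8k$ |
| $j_b$ | threshold in (2) |
| $\beta$ | size of a ball of radius $2k$ in a group |
| $\binom{n}{\le s}$ | number of subsets of an $n$-set with at most $s$ elements |
| $y_+$ | $\max\{y,0\}$ |

*Table 2: Notation*

## B Standard Tools

**B.1 Trimmed transforms [8].** Let $\mathcal W$ be a family closed under taking subsets, and let $f:\mathcal W\to R$. The sums $\sum_{W\subseteq X}f(W)$ and $\sum_{W\in\mathcal W,\,W\supseteq X}f(W)$, for all $X\in\mathcal W$, can be computed in $O^*(|\mathcal W|)$ time and memory.

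To do so, process the elements $x$ one at a time. For every $X\in\mathcal W$ containing $x$, add the entry at $X\setminus\{x\}$ to the entry at $X$. This gives the subset sums. Adding in the opposite direction gives the superset sums.

**B.2 Greedy covers.** Suppose there are at most $2^m$ points and at most $2^m$ candidate sets, with a polynomial-time membership test. Suppose each point lies in at least a fraction $p>0$ of the candidates. Then some candidate covers at least a fraction $p$ of the points not yet covered. Repeatedly choosing the best candidate gives a cover by at most $1+m/p$ distinct candidates, in time $O^*(2^{3m})$ and memory $O^*(2^m)$.

**B.3 A tail estimate.** Hoeffding's inequality gives $\binom n{\le n/2-y}\le2^ne^{-2y^2/n}$ for $y\ge0$. Consequently, for $c\ge0$, $d\ge0$ and an integer $0\le q\le 8k<N$,
$$2^{ckd/N}\binom{N-q}{\le N/2-d}\ \le\ 2^{\,N-q+(4c+c^2/8)k^2/N}.\tag{3}$$
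Indeed, put $y=(d-4k)_+$. Since $y\le(d-q/2)_+$, the binomial sum is at most $2^{N-q-2y^2/N}$. Also $d\le4k+y$, so $ckd-2y^2\le4ck^2+cky-2y^2\le(4c+c^2/8)k^2$.

## C Proof of Fact 1

*Proof.* The element $E_X(\emptyset)$ is divisible by $t$, so its exponential is a finite sum. Expand $\exp(E_X(\emptyset))Z_X(M)$. A term consists of a clustering of $M$, a subset of $X$ attached to each of its clusters, and an ordered list of some number $q$ of further nonempty subsets of $X$. It carries the weight $1/q!$.

The alternating sum over $X$ keeps exactly the terms in which the attached and listed subsets cover $U$. Taking the coefficient of $t^u$ forces their sizes to add up to $u$, so they are disjoint. The surviving terms describe clusterings of $D$. A clustering with $q$ clusters inside $U$ arises from $q!$ lists, so its total weight is one. ∎

## D Proof of Fact 2

*Proof.* Expanding $e_a(\bar X)$ gives
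$$\sum_X\tau_a(X)=\sum_{|A|=a}E(A)\sum_{X\subseteq\bar A}(-1)^{|\bar A|-|X|}\,\Phi_a\big(e_1(X),\dots,e_a(X)\big).\tag{4}$$
The value of $\Phi_a$ is a sum over tuples $(m_1,\dots,m_a)$ with $\sum_bbm_b=N-a$, and over choices, for each $b$, of an ordered list of $m_b$ subsets of $X$ of size $b$. Each choice contributes the product of its energies divided by $m_1!\cdots m_{a-1}!\,(m_a+1)!$.

The alternating sum keeps the choices whose union is $\bar A$. Their sizes add up to $|\bar A|$, so they are clusterings of $\bar A$. Each such clustering arises from $\prod_bm_b!$ choices and hence has weight $1/(m_a+1)$.

Thus (4) counts the clusterings of $D$ whose largest cluster has size $a$. A clustering with $m_a+1$ clusters of that size is counted once for each choice of $A$, with total weight one. Summing over $a$ proves the claim. ∎

## E Proof of Fact 3

*Proof.* Fix a large size $a$ and put $d=(N/2-a)_+<N/6$.

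*The guesses.* We construct $k$-sets $U_1,\dots,U_J$ such that every $a$-set contains at least one of them. Arrange $D$ in a cycle and put $m=\lfloor N/3\rfloor\ge N/4$. By averaging, every $a$-set has at least $am/N$ elements in one of the $N$ cyclic intervals of length $m$.

Fix such an interval. A subset of it with at least $am/N$ elements contains a uniformly random $k$-subset of the interval with probability at least
$$\Big(\frac aN-\frac km\Big)^k\ \ge\ 2^{-k}\Big(1-\frac{2d+8k}N\Big)^k\ \ge\ 2^{-k-(4kd+16k^2)/N}.$$
The last step uses $(2d+8k)/N\le1/2$ and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$.

Apply B.2 in each interval and concatenate the lists. This takes time $O^*(2^N)$ and memory $O^*(2^{N/3})$, and gives
$$J=O^*\big(2^{k+(4kd+16k^2)/N}\big),\qquad J\le N2^{N/3}.\tag{5}$$

*The jobs.* Let $\mathcal A_h$ be the family of $a$-sets that contain $U_h$ but no earlier set of the list. Put
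$$\mathcal W_h=\{W\subseteq D\setminus U_h:|W|\le a\},\qquad \varphi(X)=(-1)^{N-a-|X|}\Phi_a(e_1(X),\dots,e_a(X)).$$
If $A\in\mathcal A_h$, then every $X$ that is disjoint from $A$ and has $|X|\le a$ lies in $\mathcal W_h$. The low terms with this value of $a$ therefore add up to $\sum_hS_h$, where
$$S_h=\sum_{\substack{A\in\mathcal A_h,\ X\in\mathcal W_h\\A\cap X=\emptyset}}E(A)\varphi(X)
=\sum_{W\in\mathcal W_h}(-1)^{|W|}\Big(\sum_{\substack{A\in\mathcal A_h\\A\supseteq W}}E(A)\Big)\Big(\sum_{\substack{X\in\mathcal W_h\\X\supseteq W}}\varphi(X)\Big).$$
The second equality holds because $\sum_{W\subseteq A\cap X}(-1)^{|W|}$ is 1 if $A\cap X=\emptyset$ and 0 otherwise.

The family $\mathcal W_h$ is closed under subsets, and $A\mapsto A\setminus U_h$ maps $\mathcal A_h$ injectively into it. We evaluate $S_h$ using B.1 on $\mathcal W_h$ in three ways.

1. Subset sums give every $e_b(X)$ with $b\le a$, and hence $\varphi(X)$.
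2. A set $U_h\cup W$ contains an earlier $U_g$ exactly when $W\supseteq U_g\setminus U_h$. So subset sums of the indicator of $\{U_g\setminus U_h:g<h\}\subseteq\mathcal W_h$ identify $\mathcal A_h$.
3. Superset sums give the two factors in parentheses.

The job takes $O^*(|\mathcal W_h|+J)$ time and memory, and this is $O^*(2^{N-k})$. It reads only the energies of $\mathcal W_h\cup\mathcal A_h$, which has at most $2^{N-k+1}$ members.

*Total time.* By (5), $J^2=O^*(2^{2N/3})$. The remaining cost is $O^*\big(J\binom{N-k}{\le a}\big)$. If $a\ge N/2$, then $d=0$, and (5) bounds this by $O^*(2^{N+16k^2/N})$. If $a<N/2$, then (5) and (3), with $c=4$ and $q=k$, bound it by $O^*(2^{N+34k^2/N})$. There are at most $N$ values of $a$. ∎

## F Proof of Fact 4

*Proof.* We show that $\tau_a(X;z)$ has degree less than $r$ in $z$. Its $r$-th finite difference at 0 then vanishes, and this is the stated identity.

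If $b$ is not large, then $j_b=v$. Every product in (2) is then empty, so $e_b(\cdot\,;z)$ is constant in $z$. This settles the case in which $a$ is not large.

Now let $a$ be large and $a<|X|\le N-a$. Both $X$ and $\bar X$ have at most $N-a$ elements. Let $Y$ be either of them, let $b\le a$ be large, and let $B\subseteq Y$ have size $b$. Then
$$|Y\setminus B|\le N-a-b\le 2d_b.$$
Each factor in (2) requires at least $j_b+1>4d_b/r$ elements of $Y\setminus B$ in its own group. Since $d_b>0$, there are fewer than $r/2$ factors. Hence $e_b(Y;z)$ has degree less than $r/2$.

Every monomial $\prod_bs_b^{m_b}$ of $\Phi_a$ satisfies $\sum_bbm_b=N-a<2N/3$. It therefore contains at most one variable of large index, counted with multiplicity. So $\Phi_a(e_1(X;z),\dots,e_a(X;z))$ has degree less than $r/2$. The same holds for $e_a(\bar X;z)$, and their product has degree less than $r$. ∎

## G Proof of Fact 5

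*Proof.* Write $j=j_b$. We first record three estimates:
$$\beta\le2^{v-k},\qquad|\mathrm{Ball}(Q,2k+j)|\le4^j\beta,\qquad j\le 64kd_b/N.\tag{6}$$
The first follows from Hoeffding's inequality with $n=8k$ and $y=2k$. The second holds because $\binom v{s+1}\le3\binom vs$ for $s\ge v/4=2k$. For the third, if $b$ is large, use $r\ge N/(16k)$. Otherwise $d_b\ge N/6$, so $j=8k\le48kd_b/N$.

We also use a recurrence. For a set function $\psi$, let $\psi^{(\ell)}(S)$ be the sum of $\psi(B)$ over the sets $B\subseteq S$ with $|S\setminus B|=\ell$. Then $\psi^{(0)}=\psi$ and
$$\psi^{(\ell)}(S)=\frac1\ell\sum_{x\in S}\psi^{(\ell-1)}(S\setminus\{x\})\qquad(\ell\ge1).\tag{7}$$

Write $Y_1=Y\cap G_i$ and $Y_2=Y\setminus G_i$, and likewise for $B$. Let $f$ equal $E$ on sets of size $b$ and zero elsewhere. Put $\kappa_g(\ell)=1-i/g$ if $g\ge1$ and $\ell>j$, and $\kappa_g(\ell)=1$ otherwise. Since $\kappa_i(\ell)=0$ for $\ell>j$, equation (2) becomes
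$$e_b(Y;i)=\sum_{B_2\subseteq Y_2}T(Y_1,B_2)\prod_{\substack{0\le g\le r\\ g\ne i}}\kappa_g\big(|(Y_2\setminus B_2)\cap G_g|\big),\tag{8}$$
where
$$T(Y_1,B_2)=\sum_{B_1\subseteq Y_1,\ |Y_1\setminus B_1|\le j}f(B_1\cup B_2).$$
Allocate a zero table indexed by $Y_1\in\mathrm{Ball}(Q,2k)$ and the subsets of $D\setminus G_i$. It has $\beta2^{N-v}\le2^{N-k}$ entries.

*Step 1: compute $T$.* Only sets $B_2$ with $|B_2|\le b$ can contribute. Take them one at a time and put $\psi(B_1)=f(B_1\cup B_2)$. Read $\psi$ on $\mathrm{Ball}(Q,2k+j)$. For $\ell=1,\dots,j$, compute $\psi^{(\ell)}$ on $\mathrm{Ball}(Q,2k+j-\ell)$ by (7). The required values are available, because deleting one element changes the distance to $Q$ by one. Store $T(Y_1,B_2)=\sum_{\ell\le j}\psi^{(\ell)}(Y_1)$.

The scratch memory is $O^*(2^v)$. It is reused for each $B_2$, and $v\le N-k$. By (6), and by (3) with $c=128$ and $q=v$, the number of energies read is at most
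$$\beta\,2^{128kd_b/N}\binom{N-v}{\le N/2-d_b}\ \le\ \beta\,2^{N-v+O(k^2/N)}\ \le\ 2^{N-k+O(k^2/N)}.$$
The time is at most a polynomial factor times the middle expression.

*Step 2: apply (8).* For fixed $Y_1$, the map in (8) is a tensor product over the groups $g\ne i$. Its factor for $G_g$ is $\psi\mapsto\sum_\ell\kappa_g(\ell)\psi^{(\ell)}$, acting on functions of the subsets of $G_g$. Apply these factors one after another, each by (7) with the other coordinates fixed. This takes $\mathrm{poly}(N)$ operations and storage per table entry, so $O^*(\beta2^{N-v})$ in all. ∎

## H Proof of Theorem 1

*Proof.* For $k=0$, compute every $e_b$ on all subsets by B.1 and apply Fact 2. This takes $O^*(2^N)$ time and memory.

For $k>N/100$, use Fact 1 with $u=k$, and evaluate each $Z_X(M)$ by the case just proved. The memory is $O^*(2^{N-k})$. The time is $O^*(3^k2^{N-k})$, and $3^k2^{N-k}\le2^{N+k}\le2^{N+100k^2/N}$.

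For $1\le k\le N/100$, use Algorithm 1. Each subset of $G_i$ lies in a fraction $\beta/2^v$ of the balls of radius $2k$. So B.2 finds a cover with at most $1+v2^v/\beta$ centers. This takes time $O^*(2^{3v})$ and memory $O^*(2^v)$, both within our bounds.

If $X\cap G_i\in\mathrm{Ball}(Q,2k)$, then $\bar X\cap G_i\in\mathrm{Ball}(G_i\setminus Q,2k)$. The tables of an iteration therefore contain every value needed for $\tau_a(X;i)$. For each $i$, each middle pair is handled exactly once. By Facts 2, 3 and 4, the output is $Z(D)$.

The loop has $O^*(2^v/\beta)$ iterations. Each makes at most $N$ calls to Fact 5 and scans at most $\beta2^{N-v}$ sets $X$. Its total time is
$$O^*\Big(\frac{2^v}\beta\cdot\beta\,2^{N-v+O(k^2/N)}\Big)=O^*\big(2^{N+O(k^2/N)}\big).$$
Only the covers, the loop indices and the running sum are kept between iterations, so the memory is $O^*(2^{N-k})$. Fact 3 gives the same bounds for the low terms. ∎

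## I Proof of Corollary 1

*Proof.* Assume $K\ge1$. Put $\ell=\lfloor\min\{k,N-k\}/(4K)\rfloor$ and $u=k-\ell$. Apply Fact 1, and evaluate each $Z_X(M)$ by Theorem 1 over $R[t]/(t^{u+1})$ with parameter $\ell$. If $M$ is empty, $Z_X(M)=1$.

The memory is $O^*(2^{N-u-\ell})=O^*(2^{N-k})$. Since $|M|\ge N-k\ge4K\ell$, the overhead $2^{K\ell^2/|M|}$ is at most $2^{\ell/4}$. A query to $E_X$ costs $O^*(2^{|X|})$ time and polynomial memory. The total time is therefore
$$O^*\big(3^u2^{N-u}2^{\ell/4}\big)=O^*\Big(2^N(3/2)^k\big(2^{5/4}/3\big)^{\ell}\Big).$$
Since $2^{5/4}<3$, the claim follows. ∎

## J Proof of Corollary 2

*Proof.* Let $1\le k\le\sqrt N$ and fix $M\subseteq D$ of size $k^2$. Over the given field $\mathbb F$, put
$$R=\mathbb F[y_x:x\in D\setminus M]\big/(y_x^2:x\in D\setminus M),\qquad y^W=\prod_{x\in W}y_x.$$
An element of $R$ has $2^{N-k^2}$ coefficients, and multiplication in $R$ is subset convolution. By [4], an operation in $R$ takes $O(N^{1+\varepsilon/2}2^{N-k^2})$ field operations. It needs at most that many temporary field elements.

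For nonempty $B\subseteq M$, put $E'(B)=\sum_{W\subseteq D\setminus M}E(B\cup W)y^W$. A query to $E'$ costs $2^{N-k^2}$ queries to $E$. Let $Z'(M)\in R$ be the corresponding partition function, and put $P=\sum_{W\subseteq D\setminus M}Z(W)y^W$. Separating the clusters that meet $M$ from those that do not gives
$$Z(D)=[y^{D\setminus M}]\ Z'(M)\,P.$$

To compute $P$, list $D\setminus M$ as $x_1,x_2,\dots$, start from $P_0=1$, and use
$$P_h=P_{h-1}+y_{x_h}P_{h-1}\sum_{W\subseteq\{x_1,\dots,x_{h-1}\}}E(W\cup\{x_h\})\,y^W.$$
This recurrence chooses the cluster containing $x_h$, and its last term is $P$. Step $h$ is one subset convolution on $h-1$ elements. All the steps together therefore take $O(N^{1+\varepsilon/2}2^{N-k^2})$ field operations.

Now apply Theorem 1 to $M$, over $R$, with parameter $k$. Since $|M|=k^2$, it uses $k^{O(1)}2^{k^2}$ ring operations and queries, and stores $k^{O(1)}2^{k^2-k}$ ring elements. In total we use
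$$O\big(k^{O(1)}N^{1+\varepsilon/2}2^N\big)$$
field operations and queries, and we store
$$O\big(k^{O(1)}2^{N-k}+N^{1+\varepsilon/2}2^{N-k^2}\big)$$
field elements. Take $k=\lceil2N^\delta\rceil$, with $0<\delta<1/2$ small enough that $k^{O(1)}=O(N^{\varepsilon/2})$. For large $N$ this choice is admissible and gives both bounds. ∎

## K Proof of Corollary 3

*Proof.* Setting some energies to zero restricts the sum to the clusterings that avoid those clusters. For the marginal of $C$, set to zero the energy of every other cluster that meets $C$. For the marginal of a pair, do so for every cluster containing exactly one of its two elements. In both cases, divide the resulting partition function by $Z(D)$.

To sample, go through the pairs of elements and decide for each whether its elements are together or apart. Either decision is enforced by setting energies to zero. Its probability given the earlier decisions is a ratio of two partition functions, so $O(N^2)$ calls to Theorem 1 suffice.

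For integer scores $s(C)$, use the energies $y^{s(C)+L|C|}$ in $\mathbb Q[y]/(y^{2NL+1})$. The coefficient of $y^{NL+S}$ in $Z(D)$ counts the clusterings of total score $S$. The highest nonzero coefficient gives the optimum. Fixing the pairs one at a time, while keeping that coefficient nonzero, recovers an optimal clustering. ∎

## L Proof of Theorem 2

*Proof of (a).* Run Algorithm 1 with parameter $k'=2k+2\lceil\log(N+1)\rceil$. Its output is the sum of the jobs of Fact 3 and the contributions of the iterations of its loop. By Facts 3 and 5, each summand depends on a fixed set of at most $(N+1)2^{N-k'+K'k'^2/N}$ energies, for an absolute constant $K'$.

For small $c$ and large $N$, we have $k'\le N/100$ and $K'k'/N\le1/2$. The width is then at most $(N+1)2^{N-k'/2}\le2^{N-k}$. The size is at most the running time. Since $k'^2/N=O(k^2/N+1)$, this is $O^*(2^{N+O(k^2/N)})$. ∎

*Proof of (b).* We use the small-set expansion theorem [17, Section 9.5], which states the following. Let $A$ be a uniformly random subset of $D$. Obtain $A'$ by changing the membership of each element independently with probability $(1-\rho)/2$, where $0\le\rho\le1$. Then every family $\mathcal V$ of density $\mu=|\mathcal V|/2^N$ satisfies
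$$\Pr[A\in\mathcal V,\ A'\in\mathcal V]\le\mu^{2/(1+\rho)}.\tag{9}$$

*Every clustering lies in one sparse trellis.* Fix a clustering $\mathcal C$. For each $\mathcal S\subseteq\mathcal C$, give energy 1 to the members of $\mathcal S$ and energy 0 to all other clusters. Take the sum over $\mathcal S$ with signs $(-1)^{|\mathcal C\setminus\mathcal S|}$. Applied to $Z(D)$, this sum is 1. Applied to $F_j$, it is 0 unless $\mathcal C\subseteq\mathcal V_j$. So some $\mathcal V_j$ contains $\mathcal C$. In particular, any two disjoint clusters lie together in some $\mathcal V_j$.

*A random pair of clusters.* Put $b=\lfloor N/2-k/4\rfloor\ge1$, $d=N/2-b$ and $\gamma=d/N\in[0,1/2)$. Independently place each element in $A$ with probability $1/2$, in $B$ with probability $1/2-\gamma$, and in neither with probability $\gamma$.

The binomial variable $|B|$ has integer mean $b$, which is therefore a mode. Hence $\Pr[|B|=b]\ge1/(N+1)$. Given such a $B$, the set $A$ is nonempty with probability at least $1/2$. Writing $p_j=\Pr[A\in\mathcal V_j,\ B\in\mathcal V_j,\ |B|=b]$, we obtain
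$$\sum_jp_j\ge\frac1{2(N+1)}.\tag{10}$$

*One sparse trellis contains few pairs.* Put $\mu_j=|\mathcal V_j|/2^N\le2^{-k}$. Let $A'$ be a second copy of $A$, independent of it given $B$. Conditioning on $B$ and applying the Cauchy–Schwarz inequality gives
$$p_j^2\le\Pr[B\in\mathcal V_j,\ |B|=b]\cdot\Pr[A\in\mathcal V_j,\ A'\in\mathcal V_j].$$

Each $b$-set equals $B$ with probability $2^{-NH(1/2-\gamma)}$, where $H$ is the binary entropy. Since $H(p)\ge4p(1-p)$, the first factor is at most $\mu_j2^{4\gamma^2N}$.

The sets $A$ and $A'$ are each uniform, and the pairs of membership indicators are independent across elements. They disagree on a given element with probability
$$\Big(\frac12+\gamma\Big)\cdot2\cdot\frac1{1+2\gamma}\cdot\frac{2\gamma}{1+2\gamma}=\frac{2\gamma}{1+2\gamma}.$$
So (9) applies with $\rho=(1-2\gamma)/(1+2\gamma)$, and the second factor is at most $\mu_j^{1+2\gamma}$. It follows that
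$$p_j\le\mu_j^{1+\gamma}\,2^{2\gamma^2N}\le\mu_j\,2^{-(\gamma k-2\gamma^2N)}.$$

Finally, $0\le d-k/4<1$ and $N\ge4$ give
$$\gamma k-2\gamma^2N=\frac{k^2/8-2(d-k/4)^2}{N}\ge\frac{k^2}{8N}-\frac12.$$
Combining this with (10), we get
$$\sum_j|\mathcal V_j|=2^N\sum_j\mu_j\ \ge\ \frac{2^{N+k^2/(8N)}}{2\sqrt2\,(N+1)}\ \ge\ \frac{2^{N+k^2/(8N)}}{3(N+1)}.\qquad∎$$
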